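\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Hs}{\mathbb H}
\newcommand{\B}{\mathbb B}
\newcommand{\SVE}{({\tt SVE})}
\newcommand{\Solv}{{\mathcal S}{\mathcal E}}
\newcommand{\eps}{\epsilon}
\newcommand{\D}{{\rm D}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\exc}[2]{{\rm exc}(#1,#2)}

\title[A critical dimension for strong vector equilibria]
{A critical dimension for strong vector equilibrium problems
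ordered by cones with empty interior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Uderzo obtained existence and linear error bounds for strong vector
equilibria from an increase condition on the bifunction $f$. That condition
forces the ordering cone $C$ to have interior points. Exchanging two of its
quantifiers removes this restriction, and the present paper determines what
remains of the conclusions.

Every closed, convex, generating cone in a Banach space has a critical
dimension $p(C)$. Consider the $C$-upper semicontinuous problems that satisfy
the relaxed condition and whose value sets $f(x,K)$ have entropy dimension at
most $d$, uniformly for bounded $x$. All of them are solvable if and only if
$d<p(C)$. Otherwise, existence fails even for a bifunction that is $C^\infty$
in $x$ and has finite value sets. The valid H\"older exponents in the error
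bound are characterized as well. For \emph{every} such cone with empty
interior in a Hilbert space, $p(C)=2$ and the best exponent is $1-d/2$. For
the same cones, if the dimension bound is replaced by uniform $C^k$ dependence
on $n$ parameters, solvability is guaranteed exactly when $2k>n$.
\end{abstract}

\maketitle

\section{Introduction}

Strong solutions of vector equilibrium problems, unlike weak ones, remain
meaningful when the ordering cone has no interior points. This is the usual
situation in spaces of integrable functions. Let $\X$ and $\Y$ be real Banach
spaces, let $K\subseteq\X$ be nonempty and closed, and let $C\subseteq\Y$ be a
closed convex cone with $\{0\}\ne C\ne\Y$. A bifunction
$f:\X\times\X\to\Y$ defines the problem
$$
 \hbox{find $\bar x\in K$ such that } f(\bar x,z)\in C,\quad\forall z\in K.
 \leqno\SVE
$$
Its solution set $\Solv$ consists of the zeros in $K$ of the merit function
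$$
 \nu(x)=\sup_{z\in K}\dist{f(x,z)}{C}.
$$

Solvability is traditionally studied through intersection, fixed point or
separation theorems (see \cite{BiHaSc97,Gong06}). Building on \cite{Uder19},
Uderzo \cite{Uder23} used a variational method to obtain \emph{enhanced}
existence, that is, existence together with an estimate of $\dist{x}{\Solv}$.
The local geometry of $\Solv$ was then studied in \cite{Uder23b}. Under
uniform Bouligand differentiability and mild standing assumptions,
\cite[Corollary 3.8]{Uder23} yields $\dist{x}{\Solv}\le\nu(x)/\sigma$ on a
convex set $K$, provided that at each $x\in K\setminus\Solv$
\begin{equation}\label{eq:old}
 \exists u\in\B\cap{\rm cone}(K-x)\ \ \forall e\in\B\ \ \forall z\in K:\quad
 \D_Bf(\cdot,z)(x;u)-\sigma e\in C.
\end{equation}
Here $\B$ is the closed unit ball of the relevant space. Condition
\eqref{eq:old} places a ball inside $C$, and so does its metric version in
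\cite[Corollary 3.4]{Uder23}. The natural remedy is to let $u$ depend on $e$:
\begin{equation}\label{eq:new}
 \forall e\in\B\ \ \exists u\in\B\cap{\rm cone}(K-x)\ \ \forall z\in K:\quad
 \D_Bf(\cdot,z)(x;u)-\sigma e\in C.
\end{equation}
For smooth $f$ independent of $z$, this is a uniform version of Robinson's
regularity condition \cite{Robi76}, which gives linear error bounds for
arbitrary cones. In general, some restriction on the sets $f(x,K)$ is needed.
Indeed, if $K=\X=\Y$ and $h(K)=\B$, then $f(x,z)=x+h(z)$ satisfies
\eqref{eq:new}, but the problem is solvable only if ${\rm int}\,C\ne\varnothing$.

The purpose of this paper is to find the exact restriction in terms of
dimension. From now on $C$ is \emph{generating}, i.e.\ $C-C=\Y$, since
otherwise a suitable two-point set $h(K)$ already makes the last problem
unsolvable. Consider bifunctions that are $C$-upper semicontinuous in $x$ and
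satisfy a metric form of \eqref{eq:new}. Suppose that the sets $f(x,K)$ admit
$\eps$-nets with $O(\eps^{-d})$ points, uniformly for bounded $x$. The answer
depends only on the least number $\gamma_C(N)$ such that any $N$ vectors of
$\B$ have common upper bounds of norm arbitrarily close to $\gamma_C(N)$ or
smaller.
\begin{itemize}
\item All these problems are solvable iff $\gamma_C(N)<N^{1/d}$ for some $N$
(Theorem \ref{thm:exist}).
\item All of them have an error bound with exponent $\theta\in(0,1]$ on
bounded sets iff $\gamma_C(N)=O(N^{(1-\theta)/d})$ (Theorem \ref{thm:exp}).
\item If $\Y$ is a Hilbert space and ${\rm int}\,C=\varnothing$, these
conditions become $d<2$ and $\theta\le1-d/2$, whatever the cone (Theorem
\ref{thm:hilb}). For uniform $C^k$ dependence on $n$ parameters, the condition
for solvability is $2k>n$ (Theorem \ref{thm:smooth}).
\end{itemize}
In the unsolvable problems constructed below every set $f(x,K)$ is order
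bounded, so that the linearization at any point of $K$ is solvable. The
obstruction is therefore nonlinear. It is related to the failure of Peano's
theorem in infinite dimensions \cite{Godu75,HajJoh10}.

Several ingredients are borrowed. Order boundedness of compact sets was
studied by Wickstead \cite{Wick75}, and error bounds for linear conic systems
by Ng and Yang \cite{NgYan02}. For the positive cone of $L^p$, Lemma
\ref{lem:chain} is essentially the entropy bound of Kolmogorov and Pisier for
random processes \cite[Chapter 11]{LedTal91}, and its proof is the same
chaining argument. Lemma \ref{lem:tensor} uses tensor powers as in
\cite{AubNec11}. The Hilbert space estimates use sign averaging and the fact
that Hilbert--Schmidt operators are absolutely summing \cite{DiJaTo95}.

Section \ref{sec:2} introduces the relaxed increase property and prepares the
tools. Section \ref{sec:3} presents the main results, first for arbitrary
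Banach spaces $\Y$ and then for Hilbert spaces. Section \ref{sec:4} comments
on their scope.

The notation follows \cite{Uder23}, whose statements are numbered as in its
arXiv version. The closed ball is $\ball{x}{r}$, and
$\ball{A}{r}=\{y:\dist{y}{A}\le r\}$. We write $d_C=\dist{\cdot}{C}$ and
$\exc{A}{C}=\sup_Ad_C$, and $C^\ominus$ is the negative dual cone. Products
carry the $\ell_2$-sum norm. A mapping $g$ is $C$-u.s.c.\ on $K$ if for all
$x_0\in K$ and $\eps>0$ one has $g(x)\in g(x_0)+\eps\B-C$ for $x\in K$ near
$x_0$. As $d_C$ is sublinear and vanishes on $C$, the function $d_C\circ g$ is
then lower semicontinuous (l.s.c.) on $K$; see \cite[Lemma 2.1]{Uder23}.

\section{Preliminary tools}\label{sec:2}

The following property is the derivative-free form of \eqref{eq:new}.

\begin{definition}\label{def:incr}
The bifunction $f$ is \emph{directionally $C$-increasing}, with rate
$\sigma>0$, if for all $x_0\in K\setminus\Solv$, $e\in\B$ and $\eps>0$ there
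are $r\in(0,\eps)$ and $x\in K\cap\ball{x_0}{r}$ such that
$$
 d_C\bigl(f(x,z)-f(x_0,z)-\sigma re\bigr)\le\eps r,\quad\forall z\in K.
$$
Problem $\SVE$ is \emph{regular} if, in addition, each $f(\cdot,z)$ with
$z\in K$ is $C$-u.s.c.\ on $K$.
\end{definition}

\begin{remark}\label{rem:incr}
(i) Let $K$ be convex and let $f$ be B-differentiable in $x$ on
$K\setminus\Solv$, with a remainder that is $o(\|x-x_0\|)$ uniformly in
$z\in K$. Then \eqref{eq:new} implies directional increase: take $x=x_0+ru$
with $r$ small.

(ii) Metric $C$-increase \cite[Definition 2.9]{Uder23} requires, for some
$\alpha>1$ and all small $r$, a point $x\in K\cap\ball{x_0}{r}$ such that each
increment $v=f(x,z)-f(x_0,z)$ satisfies
$\ball{v}{\alpha r}\subseteq\ball{C}{r}$. Then
$\langle y^*,v\rangle+\alpha r\le r$ for all unit $y^*\in C^\ominus$, whence
$v+(\alpha-1)r\B\subseteq C$. Thus metric increase on $K\setminus\Solv$
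implies directional increase with rate $\alpha-1$. Unless $\Solv=K$, it also
implies ${\rm int}\,C\ne\varnothing$.
\end{remark}

Under directional increase all the values $f(x,z)$ are pushed by one and the
same vector. This suggests defining, for nonempty $A\subseteq\Y$,
$$
 m(A)=\inf\{\|e\|:\ A+e\subseteq C\},\qquad \mu(x)=m(f(x,K)),
$$
with $\inf\varnothing=+\infty$. Clearly $\nu\le\mu$. Set
$$
 \gamma_C(N)=\sup\{m(A):\ A\subseteq\B,\ 1\le|A|\le N\},\qquad
 \frac1{p(C)}=\inf_{N\ge2}\frac{\log\gamma_C(N)}{\log N}.
$$
Since $C$ is closed and generating, there is $M$ such that every $y\in\Y$ is a
difference of two elements of $C$ of norm at most $M\|y\|$ (see
\cite{Ando62}). Hence $1=\gamma_C(1)\le\gamma_C(N)\le MN$, and the
\emph{critical dimension} $p(C)$ lies in $[1,+\infty]$. Subtracting from each
point of a finite set $F$ an almost nearest point of $C$ gives
\begin{equation}\label{eq:finite}
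 m(F)\le\gamma_C(|F|)\,\exc{F}{C}.
\end{equation}

\begin{lemma}\label{lem:tensor}
Let $0<d<+\infty$.
\begin{itemize}
\item[(i)] If $d<p(C)$, then $\gamma_C(N)=O(N^q)$ for some $q\in[0,1/d)$.
\item[(ii)] If $d\ge p(C)$, then for all $R,J>0$ there are a finite set $I$ of
integers greater than $J$ and vectors $y_i$, $i\in I$, with
$\|y_i\|\le i^{-1/d}$ and $m(\{y_i:i\in I\})>R$.
\end{itemize}
\end{lemma}

\begin{proof}
For a finite sequence $a=(a_1,\dots,a_N)$ of positive numbers, put
$$
 \Gamma(a)=\sup\{m(\{y_1,\dots,y_N\}):\ \|y_i\|\le a_i\}.
$$
Writing $a\otimes b=(a_ib_j)_{i,j}$, we claim that
\begin{equation}\label{eq:subm}
 \Gamma(a\otimes b)\le\Gamma(a)\Gamma(b).
\end{equation}
Let $\|y_{ij}\|\le a_ib_j$ and $\delta>0$. For each $i$ choose $e_i$ with
$\|e_i\|\le a_i(\Gamma(b)+\delta)$ and $y_{ij}+e_i\in C$ for all $j$. Then
choose $e$ with $\|e\|\le(\Gamma(a)+\delta)(\Gamma(b)+\delta)$ and
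$e-e_i\in C$ for all $i$. Since $y_{ij}+e\in C$, the claim follows.

(i) There are $N_0\ge2$ and $q\in[0,1/d)$ with $\gamma_C(N_0)=N_0^q$. By
\eqref{eq:subm}, $\gamma_C(N_0^l)\le N_0^{lq}$ for all $l$. Monotonicity gives
$\gamma_C(N)\le N_0^qN^q$.

(ii) Now $\gamma_C(j)\ge j^{1/d}$ for all $j$. If $b_1\ge\dots\ge b_L>0$, then
$\Gamma(b)\ge b_j\gamma_C(j)\ge b_jj^{1/d}$, so that
$\sum_jb_j^d\le(1+\log L)\Gamma(b)^d$. Apply this to the decreasing
rearrangement of $a^{\otimes l}$. By \eqref{eq:subm},
$$
 \Bigl(\sum_ia_i^d\Bigr)^l\le(1+l\log N)\,\Gamma(a)^{dl}.
$$
Taking $l$-th roots and letting $l\to\infty$ yields
$\Gamma(a)^d\ge\sum_ia_i^d$. It remains to take $a_i=i^{-1/d}$ on a set $I$
with $\sum_{i\in I}1/i>R^d$.
\end{proof}

\begin{definition}\label{def:dim}
Let $\mathcal N(A,\eps)$ be the least cardinality of a set $F\subseteq A$ with
$A\subseteq{\rm conv}\,F+C+\eps\B$. Problem $\SVE$ has \emph{dimension at most
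$d$} if for every bounded $D\subseteq K$ there is $M$ such that
$$
 \mathcal N(f(x,K),\eps)\le M\eps^{-d},\quad\forall x\in D,\
 \forall\eps\in(0,1].
$$
\end{definition}

Such a problem has $\nu<+\infty$ on $K$. Ordinary $\eps$-nets are admissible
sets $F$, and only these are used in the counterexamples. Hence Theorems
\ref{thm:exist} and \ref{thm:exp} also hold with ordinary covering numbers in
place of $\mathcal N$.

\begin{lemma}\label{lem:chain}
Suppose that $\gamma_C(N)\le c_0N^q$ for all $N$, where $q\ge0$ and
$\theta=1-qd>0$. If $\mathcal N(A,\eps)\le M\eps^{-d}$ for $\eps\in(0,1]$ and
$\rho=\exc{A}{C}$, then
$$
 m(A)\le cM^q\max\{\rho,\rho^\theta\},
$$
where $c$ depends only on $c_0$ and $\theta$.
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Put $\eps_k=2^{-k}\min\{1,\rho\}$, and let
$F_k\subseteq A$ realize $\mathcal N(A,\eps_k)$. By \eqref{eq:finite} there is
$e_0$ with $F_0+e_0\subseteq C$ and
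$$
 \|e_0\|\le2c_0M^q\eps_0^{-qd}\rho=2c_0M^q\max\{\rho,\rho^\theta\}.
$$
Suppose that $F_k+e_k\subseteq C$. Then $A+e_k\subseteq C+\eps_k\B$. Applying
\eqref{eq:finite} to $F_{k+1}+e_k$, we find $e_{k+1}$ with
$F_{k+1}+e_{k+1}\subseteq C$ and
$$
 \|e_{k+1}-e_k\|\le2\gamma_C(|F_{k+1}|)\eps_k\le4c_0M^q\eps_{k+1}^\theta.
$$
So $(e_k)$ converges to some $e$ with $A+e\subseteq C$. Summing the geometric
series bounds $\|e\|$ as required.
\end{proof}

The last tool is the nonlinear part of the counterexamples. It provides smooth
first integrals of a bounded vector field $(1,w)$. Properties (b) and (c)
below prevent any trajectory from existing for all large $t$.

\begin{lemma}\label{lem:integrals}
There exist a separable Hilbert space $\Hs$, a bounded mapping
$w:\R\times\Hs\to\Hs$, numbers $R_j>0$ and $C^\infty$ functions
$\phi_j:\R\times\Hs\to[0,1]$, $j\ge1$, with the following properties. Each
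derivative of each $\phi_j$ is bounded on bounded sets, and at every point
$(t,h)$:
\begin{itemize}
\item[(a)] $\D\phi_j(t,h)(1,w(t,h))=0$ for all $j$;
\item[(b)] $\phi_j(t,h)\ne0$ for only finitely many $j$;
\item[(c)] there is $j$ with $\phi_j(t,h)=1$ and $R_j\ge t$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,+\infty)$, and let $L=\max|\chi'|$. The smooth mapping
$$
 \Sigma(\xi)=\frac{(1-\|\xi\|^2,\,2\xi_1,\,2\xi_2,\dots)}{1+\|\xi\|^2}
$$
sends $\ell_2$ into its unit sphere, and on that sphere it is the right shift.
Let $E$ be the Hilbert space of square summable sequences $v=(v_k)_{k\ge1}$ of
vectors of $\ell_2$. Let $P_k$ be the projection onto the first $k$
components. For $(\tau,v)\in\R\times E$ put
\begin{gather*}
 \beta_k(\tau)=\chi(2^k\tau-1),\qquad \eta(\tau)=\chi(-\tau),\\
 G_k=v_k-2^{-k}\beta_k(\tau)\Sigma(2^{k+1}v_{k+1}),\qquad
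 W_k=\sum_{l\le k}\|G_l\|^2-\eta(\tau)^2.
\end{gather*}
The sequence $(W_k)$ is nondecreasing.

\emph{Step 1: the signs of $W_k$.} If $\tau\le-1$ and $\|v\|\le1$, then
$W_k=\|P_kv\|^2-1\le0$ for all $k$. If $\tau\ge1$, then $W_k>0$ for some $k$.
Otherwise all $G_k$ vanish, which means that $2^kv_k=\Sigma(2^{k+1}v_{k+1})$
for all $k$. Each $2^kv_k$ is then a unit vector and is the right shift of the
next one. This forces all coordinates of the unit vector $2v_1$ to vanish, a
contradiction.

\emph{Step 2: a common tangent direction.} At each $(\tau,v)$ there is
$\dot v\in E$ with $\|\dot v\|\le L$ such that
\begin{equation}\label{eq:tangent}
 \D W_k(\tau,v)(1,\dot v)=0\quad\hbox{whenever } W_k(\tau,v)>0.
\end{equation}
For $\tau>0$ take $\dot v_k=2^{-k}\beta_k'(\tau)\Sigma(2^{k+1}v_{k+1})$. At
most one component is nonzero, so $\|\dot v\|\le L$. Moreover,
$$
 \D G_k(\tau,v)(1,\dot v)
 =-2\beta_k(\tau)\,\D\Sigma(2^{k+1}v_{k+1})\dot v_{k+1}=0,
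$$
because $\beta_k\beta_{k+1}'\equiv0$. As $\eta$ vanishes near $\tau$,
\eqref{eq:tangent} follows.

For $\tau\le0$, each $W_k$ equals $\|P_kv\|^2-\eta^2$ near $(\tau,v)$. If no
$W_k$ is positive, take $\dot v=0$. Otherwise let $k_0$ be the first index
with $\|P_{k_0}v\|>\eta(\tau)$, and take
$$
 \dot v=\eta(\tau)\eta'(\tau)\frac{P_{k_0}v}{\|P_{k_0}v\|^2}.
$$
Then $\|\dot v\|\le L$, and
$\langle P_kv,\dot v\rangle=\eta(\tau)\eta'(\tau)$ for $k\ge k_0$. This is
\eqref{eq:tangent}.

\emph{Step 3: cutting off.} Set
$$
 \psi_k=\chi(kW_k)\prod_{l<k}\chi(2-lW_l).
$$
Every factor has zero derivative along $(1,\dot v)$. This follows from
\eqref{eq:tangent} if the corresponding $W$ is positive, and from the
vanishing of $\chi'$ off $(0,1)$ otherwise. If no $W_k$ is positive, all
$\psi_k$ vanish. If some $W_k$ is positive, then $kW_k\to+\infty$. In that
case only finitely many $\psi_k$ are nonzero, and $\psi_k=1$ for the first $k$
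with $kW_k\ge1$.

\emph{Step 4: rescaled copies.} Let $\Hs$ be the space of square summable
sequences $h=(h_i)_{i\ge1}$ in $E$. Enumerate as $(\phi_j,R_j)$ the pair
consisting of the constant function $1$ and the number $6$, together with the
pairs
$$
 \bigl(\psi_k(2^{-i}t-2,h_i),\ 3\cdot2^{i+1}\bigr),\qquad i,k\ge1.
$$
Define $w(t,h)_i=2^{-i}\dot v(2^{-i}t-2,h_i)$. Then $\|w\|\le L$ and (a)
holds. For large $i$ one has $2^{-i}t-2\le-1$ and $\|h_i\|\le1$, so (b)
follows from Steps 1 and 3. If $t\le6$, the constant function gives (c).
Otherwise choose $i$ with $3\cdot2^i\le t<3\cdot2^{i+1}$. Then
$2^{-i}t-2\ge1$, and Steps 1 and 3 give (c). The derivative bounds follow from
the chain rule.
\end{proof}

\section{Enhanced solution existence without interior points}\label{sec:3}

All the positive results below rest on one principle. Directional increase
produces approximate solutions, and a comparison between $\mu$ and $\nu$ makes
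them converge.

\begin{proposition}\label{pro:gen}
With reference to a problem $\SVE$, suppose that:
\begin{itemize}
\item[(i)] it is regular, with rate $\sigma$, and $\nu<+\infty$ on $K$;
\item[(ii)] there is $\theta\in(0,1]$ such that on each bounded $D\subseteq K$
one has $\mu\le c_D\max\{\nu,\nu^\theta\}$ for some constant $c_D$.
\end{itemize}
Then $\Solv$ is nonempty and closed, and
\begin{equation}\label{eq:mu}
 \dist{x}{\Solv}\le\frac{\mu(x)}{\sigma},\quad\forall x\in K.
\end{equation}
In particular, for every bounded $D\subseteq K$ there is $c$ such that
\begin{equation}\label{eq:holder}
 \dist{x}{\Solv}\le c\max\{\nu(x),\nu(x)^\theta\},\quad\forall x\in D.
\end{equation}
\end{proposition}

\begin{proof}
The set $\Solv$ is closed because $\nu$ is l.s.c.\ on $K$. We first prove the
following claim. Let $a\in K$, $f(a,K)+e\subseteq C$ and $T=\|e\|/\sigma$. If
$\ball{a}{T}$ misses $\Solv$, then the infimum of $\nu$ on $K\cap\ball{a}{T}$
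is $0$.

Here $T>0$, since $a\notin\Solv$. Fix $\eps>0$, and let $Z$ consist of all
$(x,t)\in K\times[0,T]$ with
$$
 \|x-a\|\le t,\qquad
 \sup_{z\in K}d_C\Bigl(f(x,z)-f(a,z)-\frac tTe\Bigr)\le\eps t.
$$
This set contains $(a,0)$, and it is closed by $C$-upper semicontinuity.
Ekeland's variational principle \cite{Ekel74}, applied to $-t$ on $Z$, gives
$(x,t)\in Z$ such that
$$
 t'-t\le\tfrac12\max\{\|x'-x\|,|t'-t|\},\quad\forall(x',t')\in Z.
$$
Suppose that $t<T$. As $x\notin\Solv$, Definition \ref{def:incr} applies at
$x$ with the vector $e/\|e\|$ and the tolerance $\min\{\eps,T-t\}$. By
sublinearity of $d_C$, it yields $(x',t+r)\in Z$ with $r>0$ and
$\|x'-x\|\le r$. Then $r\le r/2$, which is absurd. So $t=T$. Since
$f(a,z)+e\in C$, we get $\nu(x)\le\eps T$, and the claim follows.

Now fix $x_0\in K$ and $\delta>0$, and assume that
$D=K\cap\ball{x_0}{(\mu(x_0)+2\delta)/\sigma}$ misses $\Solv$. Choose $e_0$
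with $f(x_0,K)+e_0\subseteq C$ and $\|e_0\|\le\mu(x_0)+\delta$. The claim and
(ii) give inductively $x_k\in D$ and $e_k\in\Y$, $k\ge1$, with
$$
 \|x_k-x_{k-1}\|\le\|e_{k-1}\|/\sigma,\qquad
 f(x_k,K)+e_k\subseteq C,\qquad\|e_k\|\le2^{-k}\delta.
$$
Indeed, $\sum_k\|e_k\|\le\mu(x_0)+2\delta$, so each set
$K\cap\ball{x_k}{\|e_k\|/\sigma}$ lies in $D$. The sequence $(x_k)$ converges
in $D$ and $\nu(x_k)\le\|e_k\|\to0$. Its limit is a solution, a contradiction.
Letting $\delta\to0$ proves \eqref{eq:mu}.
\end{proof}

\begin{remark}
Directional increase is necessary for \eqref{eq:mu} to hold for all the
bifunctions $f(x,z)+h(z)$. To see this, let $0<\sigma'<\sigma$ and $e\in\B$,
and take $h(z)=-f(x_0,z)-\sigma're$. Then $\mu(x_0)\le\sigma'r$ for the new
problem. So \eqref{eq:mu} provides $x\in K\cap\ball{x_0}{r}$ with
$f(x,z)-f(x_0,z)-\sigma're\in C$ for all $z\in K$.
\end{remark}

\subsection{The critical dimension and the optimal exponent}

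In the statements that follow, $\Y$ and $C$ are fixed, whereas $\X$, $K$, $f$
and $\sigma$ vary.

\begin{theorem}[Solvability]\label{thm:exist}
Let $C$ be generating and $0<d<+\infty$. Every regular problem $\SVE$ of
dimension at most $d$ is solvable if and only if $d<p(C)$.

If $d\ge p(C)$, there is an unsolvable regular problem of dimension at most
$d$ for which:
\begin{itemize}
\item[(i)] $\X$ is the product of $\Y$ and a separable Hilbert space, and $K$
is a closed convex cone;
\item[(ii)] $f$ is $C^\infty$ in $x$, and each derivative in $x$ is bounded on
bounded sets, uniformly in $z$;
\item[(iii)] there is $\sigma>0$ such that for all $x\in K$ and $e\in\B$, some
$u\in\B\cap K$ satisfies $\D_xf(x,z)u=\sigma e$ for all $z$;
\item[(iv)] $f(x,K)$ is finite for every $x$.
\end{itemize}
\end{theorem}

\begin{proof}
If $d<p(C)$, combine Lemma \ref{lem:tensor}(i), Lemma \ref{lem:chain} and
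Proposition \ref{pro:gen}.

Let $d\ge p(C)$, and take $\Hs,w,\phi_j,R_j$ from Lemma \ref{lem:integrals},
with $\|w\|\le L$. Put
\begin{equation}\label{eq:XK}
 \X=\Y\times\R\times\Hs,\qquad K=\{x=(y,t,h):\ \|y\|\le t\}.
\end{equation}
By Lemma \ref{lem:tensor}(ii), choose successively disjoint finite sets $I_j$
of positive integers and vectors $y_i$, $i\in I_j$, such that
$\|y_i\|\le i^{-1/d}$ and $A_j=\{y_i:i\in I_j\}$ satisfies $m(A_j)>R_j$. Take
$\min I_j$ so large that
\begin{equation}\label{eq:small}
 \|y_i\|\,\|\D^l\phi_j\|\le1\ \hbox{ on }\ball{0}{j},
 \qquad i\in I_j,\ l\le j.
\end{equation}
Let $\iota:\X\to\{0\}\cup\bigcup_jI_j$ be any mapping whose restriction to $K$
is onto, and define
$$
 f(x,z)=\begin{cases}
  y,&\iota(z)=0,\\
  y+\phi_j(t,h)\,y_i,&\iota(z)=i\in I_j.
 \end{cases}
$$

For a given order and a given bounded set, \eqref{eq:small} covers all but
finitely many $i$. This proves (ii), and hence differentiability in $x$
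uniformly in $z$. Let $\sigma=(2+L^2)^{-1/2}$ and $u=\sigma(e,1,w(t,h))$. Then
$u\in\B\cap K$, and Lemma \ref{lem:integrals}(a) gives (iii). Since
$K\subseteq K-x$, the problem is regular by Remark \ref{rem:incr}(i). Lemma
\ref{lem:integrals}(b) gives (iv). The values with $\iota(z)\ge\eps^{-d}$ lie
within $\eps$ of $y$, so $f(x,K)$ has an $\eps$-net with at most
$1+\eps^{-d}$ points. Thus the dimension is at most $d$.

Finally, suppose that $(y,t,h)\in\Solv$. By Lemma \ref{lem:integrals}(c) there
is $j$ with $\phi_j(t,h)=1$ and $R_j\ge t$. Then $A_j+y\subseteq C$, whence
$\|y\|\ge m(A_j)>t$. This contradicts $(y,t,h)\in K$.
\end{proof}

Property (iv) shows that, when $p(C)<+\infty$, the constant $M$ in Definition
\ref{def:dim} cannot be allowed to depend arbitrarily on $x$. It also shows
that hypothesis (ii) of Proposition \ref{pro:gen} cannot be replaced by the
finiteness of $\mu$.

\begin{theorem}[Error bounds]\label{thm:exp}
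Let $C$ be generating, $0<d<+\infty$ and $0<\theta\le1$. Every regular problem
$\SVE$ of dimension at most $d$ satisfies \eqref{eq:holder} on bounded subsets
of $K$ if and only if
$$
 \gamma_C(N)=O\bigl(N^{(1-\theta)/d}\bigr).
$$
Otherwise, there is such a problem with $K=\X=\Y\times\ell_2$ and $f$ linear
in $x$, for which \eqref{eq:holder} fails on every ball around the solution
$0$.
\end{theorem}

\begin{proof}
Put $q=(1-\theta)/d$. Sufficiency follows from Lemma \ref{lem:chain} and
Proposition \ref{pro:gen}.

Suppose that $\gamma_C(N_k)/N_k^q\to\infty$, where we may assume
$N_{k+1}\ge2N_k$. Let $\eps_k=N_k^{-1/d}$. Choose $A_k\subseteq\eps_k\B$ with
$|A_k|\le N_k$ and $m(A_k)\ge\eps_k\gamma_C(N_k)/2$. As $z$ varies, let
$f(\cdot,z)$ run through the linear mappings
$$
 (y,h)\mapsto y,\qquad (y,h)\mapsto y+h_ka\quad(k\ge1,\ a\in A_k).
$$
The directions $(e,0)$ show that the problem is regular with rate $1$. If
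$\|h\|\le R$, the number of values farther than $\eps$ from $y$ is at most
$$
 \sum_{k:\ N_k<(R/\eps)^d}N_k\le2(R/\eps)^d.
$$
So the dimension is at most $d$.

Let $x_k=(0,\delta_k)$, where $\delta_k$ is the $k$-th unit vector of
$\ell_2$. Then $\nu(x_k)\le\eps_k\le1$. Any solution $(y,h)$ with $h_k\ge1/2$
has $\|y\|\ge m(A_k)/2$. Hence $\dist{x_k}{\Solv}\ge\min\{1,m(A_k)\}/2$, and
$$
 \frac{\dist{x_k}{\Solv}}{\eps_k^\theta}\ge
 \min\Bigl\{\frac1{2\eps_k^\theta},\frac{\gamma_C(N_k)}{4N_k^q}\Bigr\}
 \longrightarrow+\infty.
$$
Both $\nu$ and $\dist{\cdot}{\Solv}$ are positively homogeneous. Therefore
\eqref{eq:holder} fails along $(rx_k)_k$ for every $r>0$.
\end{proof}

\begin{corollary}\label{cor:Lp}
Let $C$ be the positive cone of an infinite-dimensional space $L^p$,
$1\le p<\infty$, and let $d>0$. All regular problems of dimension at most $d$
are solvable iff $d<p$. In that case the largest exponent in
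\eqref{eq:holder} valid for all of them is $1-d/p$.
\end{corollary}

\begin{proof}
Here $m(\{y_1,\dots,y_N\})=\|\max_iy_i^-\|_p\le(\sum_i\|y_i\|_p^p)^{1/p}$,
with equality for nonpositive functions with disjoint supports. Thus
$\gamma_C(N)=N^{1/p}$.
\end{proof}

\begin{example}
(i) With $\Y$ and $C$ as in Corollary \ref{cor:Lp} and $K=\X$, consider
$$
 f(x,z)=\Lambda(\pi(z))g(x)-h(\pi(z)),
$$
where $\pi:\X\to[0,1]^n$ is arbitrary. Let $g:\X\to\Y$ be Fr\'echet
differentiable and bounded on bounded sets, with $\D g(x)\B\supseteq\sigma\B$
for all $x$. Let $h$ and the operator-valued mapping $\Lambda$ be
$\alpha$-H\"older on the cube, with $\Lambda(s)c-c\in C$ for $c\in C$. Solving
$\D g(x)u=\sigma|e|$ verifies \eqref{eq:new}, and the dimension is at most
$n/\alpha$. If $\alpha>n/p$, solutions exist and \eqref{eq:holder} holds with
$\theta=1-n/(\alpha p)$.

(ii) The positive cone of $c_0$ has empty interior, but $\gamma_C\equiv1$. For
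this cone, regular problems of any finite dimension have linear error bounds
on bounded sets.
\end{example}

\subsection{Cones in Hilbert spaces}

In this subsection $\Y$ is a Hilbert space, identified with its dual, and $C$
is generating with empty interior. Examples are the nonnegative functions in
$L^2(0,1)$ or $H^1_0(0,1)$, and the positive semidefinite operators among the
self-adjoint Hilbert--Schmidt operators on $\ell_2$.

\begin{lemma}\label{lem:hilb}
\begin{itemize}
\item[(i)] For nonempty $A\subseteq\Y$, the number $m(A)$ is the supremum of
$\sum_i\langle\lambda_i,y_i\rangle$ over all finite families $y_i\in A$,
$\lambda_i\in C^\ominus$ with $\|\sum_i\lambda_i\|\le1$.
\item[(ii)] For such $\lambda_i$ and all $v\in\Y$, one has
$\sum_i|\langle\lambda_i,v\rangle|\le\gamma_C(2)\|v\|$.
\item[(iii)] For all $N$ and $\eps>0$ there are unit vectors
$\lambda_1,\dots,\lambda_N\in C^\ominus$ with
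$|\langle\lambda_i,\lambda_j\rangle|<\eps$ for $i\ne j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $A+e\subseteq C$, then
$\sum_i\langle\lambda_i,y_i\rangle\le-\langle\sum_i\lambda_i,e\rangle\le\|e\|$.
Conversely, let the supremum be $R<+\infty$. The set
$$
 \{(c_1-e,\dots,c_N-e):\ c_i\in C,\ e\in R\B\}\subseteq\Y^N
$$
is convex, and it is closed because $\B$ is weakly compact. Its support
function is $R\|\sum_i\lambda_i\|$ on $(C^\ominus)^N$ and $+\infty$ elsewhere.
By separation, it contains $A^N$. So the weakly compact sets $R\B\cap(C-y)$,
$y\in A$, have the finite intersection property, and $m(A)\le R$.

(ii) If $e\pm v\in C$, then
$|\langle\lambda_i,v\rangle|\le-\langle\lambda_i,e\rangle$. Sum over $i$ and
take the infimum of $\|e\|$.

(iii) Given $\lambda_1,\dots,\lambda_j$, choose $e$ with $e\pm\lambda_i\in C$
for all $i\le j$. Some unit $\lambda_{j+1}\in C^\ominus$ satisfies
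$\langle\lambda_{j+1},e\rangle>-\eps$, for otherwise $e+\eps\B\subseteq C$.
Then $|\langle\lambda_{j+1},\lambda_i\rangle|\le-\langle\lambda_{j+1},e\rangle
<\eps$.
\end{proof}

\begin{theorem}[Independence of the cone]\label{thm:hilb}
For every closed convex generating cone $C$ with empty interior in a Hilbert
space,
\begin{equation}\label{eq:sqrt}
 \sqrt N\le\gamma_C(N)\le\gamma_C(2)\sqrt N,\quad\forall N\ge1.
\end{equation}
Consequently, for $d>0$, all regular problems of dimension at most $d$ are
solvable iff $d<2$. In that case the largest exponent in \eqref{eq:holder}
valid for all of them is $1-d/2$.
\end{theorem}

\begin{proof}
For unit vectors $\lambda_i\in C^\ominus$, Lemma \ref{lem:hilb}(i) with
$y_i=\lambda_i$ gives $N\le\gamma_C(N)\|\sum_i\lambda_i\|$. The lower bound
now follows from Lemma \ref{lem:hilb}(iii).

Next, let $\lambda_1,\dots,\lambda_N\in C^\ominus$ satisfy
$\|\sum_i\lambda_i\|\le1$. By Lemma \ref{lem:hilb}(ii),
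$\|\sum_i\pm\lambda_i\|\le\gamma_C(2)$ for all choices of signs. Averaging the
squares gives $\sum_i\|\lambda_i\|^2\le\gamma_C(2)^2$. Hence
$\sum_i\langle\lambda_i,y_i\rangle\le\gamma_C(2)\sqrt N$ for $y_i\in\B$, which
is the upper bound. Theorems \ref{thm:exist} and \ref{thm:exp} give the
remaining assertions.
\end{proof}

Higher dimensions can be compensated by smoothness. Let $Q=[0,1]^n$. We say
that $f$ has \emph{uniform $C^k$ dependence on $n$ parameters} if
$f(x,z)=g(x,\pi(z))$ on $K\times K$, where $\pi:K\to Q$ and $g(x,\cdot)$ stays
bounded in $C^k(Q;\Y)$ for $x$ in bounded subsets of $K$.

\begin{theorem}[Smoothness threshold]\label{thm:smooth}
Let $C$ be as in Theorem \ref{thm:hilb}, and let $k,n\ge1$ be integers.
Consider the regular problems with uniform $C^k$ dependence on $n$ parameters.
\begin{itemize}
\item[(i)] If $2k>n$, each of them is solvable and satisfies \eqref{eq:mu}, as
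well as \eqref{eq:holder} with $\theta=1/(n+1)$.
\item[(ii)] If $2k\le n$, one of them is unsolvable, although $f$ is jointly
$C^k$, $\mu<+\infty$ on $K$, and properties {\rm(i)--(iii)} of Theorem
\ref{thm:exist} hold.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix a bounded set $D\subseteq K$ and $x\in D$, and write $b=g(x,\cdot)$.
The constants $c$ below do not depend on $x\in D$. The operator
$T\lambda=\langle\lambda,b(\cdot)\rangle$ from $\Y$ into the Sobolev space
$H^k(Q)$ is Hilbert--Schmidt, with
$$
 \|T\|_{\rm HS}^2=\sum_{|\beta|\le k}\int_Q\|\partial^\beta b\|^2\le c.
$$
Let $G=\sum_l\zeta_lT^*u_l$, where $(u_l)$ is an orthonormal basis of $H^k(Q)$
and the $\zeta_l$ are independent standard Gaussian variables. Then
$\mathbb E\|G\|\le\|T\|_{\rm HS}$, and $\|T\lambda\|$ is a fixed multiple of
$\mathbb E|\langle\lambda,G\rangle|$. By Lemma \ref{lem:hilb}(ii),
\begin{equation}\label{eq:summing}
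 \sum_i\|T\lambda_i\|\le c\quad\hbox{whenever }\lambda_i\in C^\ominus,\
 \Bigl\|\sum_i\lambda_i\Bigr\|\le1.
\end{equation}

For $\delta\in(0,1]$, choose a $\delta$-net $F\subseteq\pi(K)$ of $\pi(K)$
with $|F|\le c\delta^{-n}$. Given $s_i\in\pi(K)$, pick $s_i'\in F$ within
$\delta$ of $s_i$. Since $k\ge(n+1)/2$, Sobolev's theorem embeds $H^k(Q)$ into
$C^{0,1/2}(Q)$. For $\lambda_i$ as in \eqref{eq:summing} we thus obtain
$$
 \sum_i\langle\lambda_i,b(s_i)\rangle\le
 \sum_i\langle\lambda_i,b(s_i')\rangle+c\sqrt\delta\sum_i\|T\lambda_i\|
 \le m(b(F))+c\sqrt\delta.
$$
By Lemma \ref{lem:hilb}(i), \eqref{eq:finite} and \eqref{eq:sqrt}, it follows
that $\mu(x)\le c(\delta^{-n/2}\nu(x)+\sqrt\delta)$. If $\nu(x)>0$, take
$\delta=\min\{1,\nu(x)^{2/(n+1)}\}$. If $\nu(x)=0$, then $\mu(x)=0$. So
Proposition \ref{pro:gen} applies with $\theta=1/(n+1)$.

(ii) We first show that for every closed cube $P\subseteq Q$ and all
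$R,\delta>0$ there is $b\in C_c^\infty({\rm int}\,P;\Y)$ with
\begin{equation}\label{eq:bump}
 \max_{|\beta|\le k}\|\partial^\beta b\|_\infty<\delta,\qquad m(b(P))>R.
\end{equation}
Let $P'$ be the concentric cube of half the side. As $2k\le n$, the space
$H^k(\R^n)$ does not embed into $L^\infty$. By translating, cutting off and
multiplying by a constant, we find a smooth real function $\varphi$ such that
$$
 P'+{\rm supp}\,\varphi\subseteq{\rm int}\,P,\qquad\varphi(0)>R,\qquad
 \|\varphi\|_{H^k}^2<\delta^2\,{\rm vol}(P').
$$
Divide $P'$ into $N$ equal cubes with centres $s_i$, and put
$$
 b(s)=N^{-1/2}\sum_{i=1}^N\varphi(s-s_i)\lambda_i,
 \qquad\lambda_i\in C^\ominus.
$$
Suppose for a moment that the $\lambda_i$ are orthonormal. Then
$\|\partial^\beta b(s)\|^2=N^{-1}\sum_i|\partial^\beta\varphi(s-s_i)|^2$. These
Riemann sums converge uniformly in $s$, so the first inequality in
\eqref{eq:bump} holds for large $N$. By Lemma \ref{lem:hilb}(i),
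$$
 m(b(P))\ge\frac{\sum_i\langle\lambda_i,b(s_i)\rangle}{\|\sum_i\lambda_i\|}
 =\varphi(0)>R.
$$
Once $N$ is fixed, this quotient and the norms $\|\partial^\beta b\|_\infty$
depend continuously on the Gram matrix of $(\lambda_i)$. The almost
orthonormal vectors of Lemma \ref{lem:hilb}(iii) therefore give
\eqref{eq:bump}.

Now take $\X$ and $K$ as in \eqref{eq:XK}, and pairwise disjoint closed cubes
$Q_j\subseteq Q$. By \eqref{eq:bump}, choose $b_j$ supported in $Q_j$, with
$m(b_j(Q_j))>R_j$ and $\|b_j\|_{C^k}\|\D^l\phi_j\|\le2^{-j}$ on $\ball{0}{j}$
for $0\le l\le j$. Set
$$
 g((y,t,h),s)=y+\sum_j\phi_j(t,h)\,b_j(s),\qquad f(x,z)=g(x,\pi(z)).
$$
Here $\pi(z)=(\sin^2z_1,\dots,\sin^2z_n)$, where $z_1,\dots,z_n$ are the first
$n$ coordinates of the $\Hs$-component of $z$ in an orthonormal basis. Thus
$\pi(K)=Q$.

The series converges uniformly on bounded sets, and so do its derivatives of
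any order in $x$ and of order at most $k$ in $s$. This proves the smoothness
assertions. The directions $u=\sigma(e,1,w(t,h))$ work as in Theorem
\ref{thm:exist}. By Lemma \ref{lem:integrals}(b), each $f(x,K)$ is a bounded
subset of a finite-dimensional subspace. It therefore lies in the convex hull
of a finite set, and $\mu(x)<+\infty$. Finally, if $(y,t,h)$ were a solution,
Lemma \ref{lem:integrals}(c) would give $j$ with $y+b_j(Q_j)\subseteq C$ and
$R_j\ge t$. Then $\|y\|>t$, contrary to $(y,t,h)\in K$.
\end{proof}

\section{Conclusions}\label{sec:4}

The increase criteria of \cite{Uder23} extend to generating cones with empty
interior, and the growth of $\gamma_C$ measures exactly what is lost. For
every such cone in a Hilbert space, the linear error bound fails in each
positive dimension, and existence fails from dimension two onwards. Neither
smoothness in $x$ nor order boundedness of the value sets restores existence.

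Two questions are not settled here. The exponent $1/(n+1)$ in Theorem
\ref{thm:smooth} is not claimed to be optimal. Moreover, as in \cite{Uder23},
no condition is imposed on $f(x,x)$ and no monotonicity is assumed, and the
thresholds may change under such additional hypotheses.

\end{document}
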